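# Reaching Half of Every Markov Equivalent DAG from a Single Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so actions must often be chosen while many edge directions are unknown. We ask how much this ignorance costs when the goal is to reach as many descendants as possible. We show that every chain component on $p$ vertices admits a random choice of one vertex that reaches at least $(p+1)/2$ vertices in expectation, in every DAG of the class. The bound is sharp and extends to weighted vertices. The proof is a fixed point argument, and the distribution can be computed by a linear program of polynomial size. Consequently, for any essential graph and any number of seeds, knowing the true DAG is worth at most a factor of two. We also show that $k$ seeds miss only a $\Theta(1/k)$ fraction of a chain component in the worst case. Finally, the root of a chain component can be found with at most $\log_2(p+1)$ interventions in expectation, which is optimal up to one intervention.

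## 1 Introduction

In a causal directed acyclic graph (DAG), an action on a variable can affect only the descendants of that variable. Choosing where to act therefore depends on the directions of the edges. Observational data reveal these directions only in part. They identify a Markov equivalence class (MEC), whose members may disagree on every edge.

Ghassami, Salehkaleybar, Kiyavash and Zhang [8] motivate sampling from a MEC with such a problem. A piece of news is to be given to one user of a network so that it spreads as widely as possible, and they suggest comparing the users on uniform samples from the class. This identifies the best user on average, but does not say whether that user is any good. We ask: *is there always a good choice, and can it be made good for all members of the class at once?*

Two special cases are easy, for different reasons. If the essential graph is a tree, a centroid reaches at least half of the vertices wherever the root is. If it is complete, any fixed vertex may be the sink, but a uniformly random vertex reaches half of the others in expectation. Each of these rules fails in the other case, and a general chain component consists of overlapping cliques arranged in a tree.

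The algorithmic study of seeding a known network goes back to [14], and [13] considers robustness to uncertain diffusion models and parameters. For MECs, counting and uniform sampling are now possible in polynomial time [17]. To our knowledge, the cost of not knowing the member of the class has not been studied for seeding. The closest results concern intervention design. Central vertices are used for trees in [10]. For chordal graphs, the authors of [4] intervene on all vertices of a balanced clique separator [9]. The authors of [15] instead search inside this clique, using $O(\log\omega)$ adaptive interventions in expectation, where $\omega$ is the clique number. This gives an $O(\log p\,\log\omega)$ bound for finding a source vertex.

In this paper, we show that one randomized seed always reaches half of a chain component in expectation (Theorem 1). The proof moves probability mass toward the emission sets of [8] and takes a fixed point of the resulting map. Its use of skew-symmetry is borrowed from maximal lotteries in voting theory [6]. We then treat three further settings.

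**(a) Several seeds:** In Section 4, we show that $k$ seeds chosen in advance miss at most a $12/(k+5)$ fraction of a chain component. The order $1/k$ is optimal. For $k\ge2$, we obtain the exact value $1/(k+1)$ only for block graphs.

**(b) General essential graphs:** In Section 5, we show that knowing the true DAG improves the spread of $k$ seeds by at most a factor of two, and that this factor is sharp.

**(c) Intervention design:** In Section 6, we find the root of a chain component with at most $\log_2(p+1)$ interventions in expectation. For this task, the result removes the factor $\log\omega$ of [15] and gives the optimal leading constant.

## 2 Definitions and Problem Description

A v-structure is an induced subgraph $a\to b\leftarrow c$. Markov equivalent DAGs are those with a common skeleton and common v-structures [16]. The essential graph $G^*$ of a class keeps an edge directed if all members agree on it, and leaves it undirected otherwise. We write $\mathit{MEC}(G^*)$ for the class. The connected components of the undirected part of $G^*$ are its chain components.

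We use the following known facts.

- Each chain component is an induced, undirected, connected chordal graph (UCCG). If $u\to v$ in $G^*$, then $u$ is a parent of every vertex in the chain component of $v$ [1].
- For a UCCG $G$, the class $\mathit{MEC}(G)$ cons of the acyclic orientations in which every parent set is a clique. Every vertex is the root, that is, has no parent, in some member [12].

Except in Section 5, $G$ is a UCCG with vertex set $V$ and $p=|V|$. A member of $\mathit{MEC}(G)$ restricts to a member of the class of any connected induced subgraph.

In a DAG $D$, we write $u\preceq v$ if there is a directed path from $u$ to $v$, possibly of length zero. We write $u\prec v$ if also $u\ne v$. The sets $\mathit{An}_D(\cdot)$ and $\mathit{De}_D(\cdot)$ of ancestors and descendants refer to $\preceq$. A set is *ancestral* if it contains the ancestors of its elements. It is *convex* if it contains every induced path between two of its elements.

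The next lemma collects standard properties; see [3, 5] for related statements. Proofs of all results appear in the appendices.

**Lemma 1.** *Let $D\in\mathit{MEC}(G)$.*

*(i) Every induced path is directed away from one of its vertices. Hence $D$ has a unique root, and every ancestral set is convex.*

*(ii) The ancestors of any vertex are totally ordered by $\preceq$.*

*(iii) If $u\to v$ and $u\prec w\preceq v$, then $u\to w$.*

Each vertex $x$ has a weight $\mu(x)\ge0$, and $\mu(V)>0$. A set $I$ of *seeds* *reaches* the vertices of $\mathit{De}_D(I)$, and its *spread* is $\mu(\mathit{De}_D(I))$. A *lottery* is a probability distribution on seed sets. It may depend on the essential graph and on $\mu$, but not on $D$. We seek a lottery whose expected spread is large for every $D$ in the class.

## 3 Choosing a Single Seed

In this section, we construct a lottery for one seed. We first describe the graph as seen from a vertex $x$ that we would like to reach.

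**Definition 1.** For $c\ne x$, the *emission set* $\mathit{Em}_x(c)$ consists of the vertices that follow $c$ on some induced path from $c$ to $x$.

**Lemma 2.** *For each $x$, there are a partition of $V$ into $C_0=\{x\},C_1,\dots,C_h$ and nonempty cliques $S_1,\dots,S_h$ with the following property. For $i\ge1$ and $c\in C_i$, the set of neighbors of $c$ in $C_0\cup\dots\cup C_{i-1}$ is $S_i$, and $S_i=\mathit{Em}_x(c)$.*

The sets $C_i$ are the chain components of the $x$-rooted essential graph of [12]. Thus $\mathit{Em}_x(c)$ is the emission set of [8], expressed through paths instead of a clique tree.

**Definition 2.** For $v\ne x$, an ordered pair $(s,c)$ is a *witness* for $(v,x)$ if $c\neq x$, $s\in\mathit{Em}_x(c)$, and $v\in\mathit{Em}_x(c)\cup\{c\}$. We denote the set of witnesses by $\mathcal A(v,x)$.

Taking $c=v$ shows that $\mathcal A(v,x)$ is nonempty.

**Lemma 3.** *If $v$ does not reach $x$ in $D\in\mathit{MEC}(G)$, then $s\to c$ in $D$ for every $(s,c)\in\mathcal A(v,x)$.*

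This lemma lets us replace DAGs by simpler objects. A *fractional orientation* $q$ assigns numbers $q(u,v),q(v,u)\ge0$ with sum one to each edge $u-v$. For $v\neq x$, define
$$\ell_q(v,x)=\min_{(s,c)\in\mathcal A(v,x)}q(s,c).$$
If $q$ is the indicator function of the edges of $D$, then $\ell_q(v,x)=1$ whenever $v$ fails to reach $x$. The following lemma is the main step.

**Lemma 4.** *There is a probability vector $z$, supported on a clique, such that every fractional orientation $q$ satisfies*
$$\sum_{(v,x):\,v\ne x}z_v\,\mu(x)\,\ell_q(v,x)\;\le\;\frac12\sum_{(v,x):\,v\ne x}z_v\,\mu(x).$$

In the proof, each vertex $x$ pulls the lottery a short distance toward itself, for a time determined by its weight. At a fixed point, these pulls trace a small closed curve. The difference between the two sides of the inequality is controlled by the ratio of a signed area of this curve to its length scale, and this ratio tends to zero.

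**Theorem 1.** *For every UCCG $G$ and all weights $\mu$, there is a lottery $z$ on single vertices such that, for every $D\in\mathit{MEC}(G)$,*
$$\mathbb E_{v\sim z}\,\mu(\mathit{De}_D(v))\;\ge\;\frac{\mu(V)+\mathbb E_{v\sim z}\,\mu(v)}{2}.$$
*For unit weights, the expected spread is at least $(p+1)/2$.*

**Remark 1.** The value $(p+1)/2$ cannot be improved if the class contains a DAG together with its reversal, as it does for paths and complete graphs. Indeed, a seed reaches each other vertex in at most one of these two DAGs.

**Example 1.** Let $G$ be a triangle $\{a,b,c\}$ with a pendant edge $a-d$, and use unit weights. Choose $a,b,c$ with probabilities $2/3,1/6,1/6$. Up to exchanging $b$ and $c$, the eight members of the class are as follows.

| Topological order | Spreads of $a,b,c$ | Expected spread |
|---|---|---|
| $d,a,b,c$ | $3,2,1$ | $5/2$ |
| $b,c,a,d$ | $2,4,3$ | $5/2$ |
| $b,a,c,d$ | $3,4,1$ | $17/6$ |
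| $a,b,c,d$ | $4,2,1$ | $19/6$ |

Seeding the root of a uniformly sampled DAG is not enough. Here that root is uniform on the four vertices, and its expected spread in the last row is $2$.

### 3.1 Algorithm

The fixed point is needed only to prove existence. To compute a lottery, we distribute the amount $z_v\mu(x)$ among the witnesses of $(v,x)$. A DAG can then collect losses from only one direction of each edge.

> **Algorithm 1: Seed Lottery**
>
> **Input:** A UCCG $G$ and rational weights $\mu$.
>
> 1. Compute all emission sets and all sets $\mathcal A(v,x)$.
> 2. Find nonnegative numbers $z_v$, $y_{vx}(s,c)$ and $t_e$ that satisfy
> $$\sum_vz_v=1,\qquad \sum_{(s,c)\in\mathcal A(v,x)}y_{vx}(s,c)=z_v\mu(x)\quad\text{for all }v\ne x,$$
> $$\sum_{(v,x):\,(s,c)\in\mathcal A(v,x)}y_{vx}(s,c)\le t_{\{s,c\}}\quad\text{for all ordered adjacent pairs }(s,c),$$
> $$\sum_{\text{edges }e}t_e\le\frac12\sum_{(v,x):\,v\ne x}z_v\mu(x).$$
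>
> **Return:** $z$.

**Theorem 2.** *The linear system in Algorithm 1 is feasible, and every solution satisfies the conclusion of Theorem 1. The algorithm runs in polynomial time.*

## 4 Choosing Several Seeds

Suppose now that $k$ seeds are chosen passively, that is, before any outcome is seen. In a complete graph with a uniformly random order, any $k$ vertices leave $(p-k)/(k+1)$ vertices unreached on average. Hence no bound that is independent of the graph can be smaller than the fraction $1/(k+1)$.

Repeating the lottery of Theorem 1 does not approach this value, since on a path it may select the middle vertex every time. We instead combine random seeds with deterministic ones that prevent the unreached set from branching. Below, a vertex of a set is *minimal* if it has no proper ancestor in that set.

**Lemma 5.** *For every integer $m\ge3$, one can find in polynomial time a nonempty convex set $W$ and a set $\Gamma\subseteq W$ with $|\Gamma|\le2m-6$ such that:*

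*(i) every component of $G-W$ has weight at most $\mu(V)/m$;*

*(ii) for every $D\in\mathit{MEC}(G)$ and every ancestral set $U$ disjoint from $\Gamma$, the set $W\setminus U$ has at most two minimal vertices.*

We seed $\Gamma$, together with $m-1$ random vertices that are first moved into $W$.

**Theorem 3.** *For every UCCG $G$, all weights $\mu$ and every $k\ge1$, there is a lottery on sets of at most $k$ seeds whose expected spread is at least*
$$\Bigl(1-\frac{12}{k+5}\Bigr)\mu(V)$$
*in every $D\in\mathit{MEC}(G)$.*

A *block graph* is a graph whose maximal 2-connected subgraphs are complete. Trees and complete graphs are examples. For these graphs we can match the lower bound.

**Theorem 4.** *If $G$ is a connected block graph, the bound in Theorem 3 can be replaced by $\frac{k}{k+1}\mu(V)$.*

## 5 Seeding with Directed Edges and Prior Knowledge

Let $G^*$ be an arbitrary essential graph. As a benchmark, we use
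$$\mathit{OPT}_k=\max_{D\in\mathit{MEC}(G^*)}\ \max_{|I|\le k}\ \mu(\mathit{De}_D(I)).$$
No agent with $k$ seeds can exceed this value, even if the agent knows the true DAG.

**Theorem 5.** *For all $G^*$, $\mu$ and $k\geq1$, there is a lottery on sets of at most $k$ seeds whose expected spread is at least $\mathit{OPT}_k/2$ in every $D\in\mathit{MEC}(G^*)$. For each $k$, the constant $1/2$ is best possible, even for the average spread over the class. With $tk$ seeds, where $t$ is a positive integer, the spread $\bigl(1-\frac{12}{t+5}\bigr)\mathit{OPT}_k$ can be guaranteed in expectation.*

Since these guarantees hold for each DAG separately, they hold on average under any distribution on the class. In particular, for each such distribution, some fixed set of $k$ seeds has average spread at least $\mathit{OPT}_k/2$. This applies to the uniform distribution used in [8], and to its restriction to any realizable hypothesis about edge directions. Counting under such prior knowledge is #P-hard [17], but Algorithm 1 needs no counts.

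## 6 Application to Intervention Design

An intervention on a vertex $v$ of a UCCG reveals the directions of the edges at $v$. This determines $\mathit{De}_D(v)$: by Lemma 1(ii) and (iii), it is the component containing $v$ after the parents of $v$ are deleted. Seeding $v$ and observing who is reached provides the same information.

Consider the following adaptive strategy. In each round, run Algorithm 1 on the subgraph induced by the vertices not yet reached, and draw the next target from the resulting lottery.

**Theorem 6.** *For every $D\in\mathit{MEC}(G)$, this strategy has the following properties.*

*(i) After $k$ rounds, the expected unreached weight is at most $2^{-k}\mu(V)$.*

*(ii) With unit weights, the root is selected within an expected number of at most $\log_2(p+1)$ rounds.*

*Conversely, let $D$ be uniform in its class. On a complete graph, every strategy leaves at least $2^{-k}(p+1)-1$ vertices unreached in expectation after $k$ rounds. On a path, every strategy needs at least $\log_2(p+1)-1$ rounds in expectation to select the root.*

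Thus feedback reduces the worst-case unreached fraction from $\Theta(1/k)$ to exactly $2^{-k}$.

## 7 Conclusion

We showed that a single random seed reaches half of a chain component in expectation, whichever member of the class is the true DAG, and that its distribution can be computed in polynomial time. This determines the worst-case value of knowing the DAG, and it gives a nearly optimal search for the root. For passive seeding we determined the optimal order, but not the optimal constant on general chordal graphs. We conjecture that Theorem 4 holds for every UCCG.

# Appendices

## A Proof of Lemma 1

(i) A collider on an induced path would be a v-structure. Hence the path is directed away from one of its vertices. Its two ends therefore cannot both be roots, and each of its vertices is an ancestor of one of the ends.

(ii) If $v$ has parents, they form a clique. Let $v'$ be the last of them. Then $\mathit{An}(v)=\{v\}\cup\mathit{An}(v')$, and the claim follows by induction along a topological order.

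(iii) We use the same induction on $v$. The case $w=v$ is trivial. Otherwise $u\prec w\preceq v'$. Both $u$ and $v'$ are parents of $v$, so they are adjacent and $u\to v'$. Now apply the induction hypothesis to $v'$. ∎

## B Proof of Lemma 2

Fix $x$ and write $\mathit{Em}=\mathit{Em}_x$.

**Claim.** *Let $u,v\ne x$ be adjacent, with $u\notin\mathit{Em}(v)$ and $v\notin\mathit{Em}(u)$. Then $\mathit{Em}(u)=\mathit{Em}(v)$.*

*Proof.* Take $s\in\mathit{Em}(v)$ and an induced path $v,s,\dots,x$. This path does not contain $u$, because $u$ is adjacent to $v$ and $u\ne s$. Since $v\notin\mathit{Em}(u)$, the path $u,v,s,\dots,x$ is not induced. So $u$ has a neighbor among $s,\dots,x$. Let $w$ be the one nearest to $x$.

If $w\ne s$, then $v,u,w,\dots,x$ is induced, contradicting $u\notin\mathit{Em}(v)$. Hence $w=s$, the path $u,s,\dots,x$ is induced, and $s\in\mathit{Em}(u)$. The other inclusion follows by symmetry. ∎

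In $G-x$, keep only the edges whose ends have equal emission sets. Let $C_1,\dots,C_h$ be the resulting components, and let $S_i$ be the common emission set of the vertices of $C_i$. It is nonempty because $G$ is connected.

Choose $D_0\in\mathit{MEC}(G)$ with root $x$. By Lemma 1(i), every induced path starting at $x$ is directed away from $x$. So every vertex of $S_i$ is a parent in $D_0$ of every vertex of $C_i$. In particular, $S_i$ is a clique. Number the sets $C_i$ according to their first vertices in a topological order of $D_0$. Then $S_i\subseteq C_0\cup\dots\cup C_{i-1}$.

Finally, let $c\in C_i$ be adjacent to $u\in C_j$ with $j<i$. If $u=x$, then $u\in\mathit{Em}(c)$. Otherwise, $c\notin\mathit{Em}(u)$ by the numbering, and $\mathit{Em}(u)\ne\mathit{Em}(c)$ by the definition of the components. The claim then gives $u\in\mathit{Em}(c)=S_i$. ∎

## C Proof of Lemma 3

Suppose that $(s,c)\in\mathcal A(v,x)$ and $c\to s$. By Lemma 1(i), an induced path $c,s,\dots,x$ is directed toward $x$, so $c\in\mathit{An}(x)$. The set $\mathit{An}(x)$ is convex. It therefore contains every induced path from $c$ to $x$, and hence all of $\mathit{Em}_x(c)\cup\{c\}$. In particular, $v$ reaches $x$. ∎

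## D Proof of Lemma 4

Normalize $\mu(V)=1$ and fix $\varepsilon\in(0,1)$. All norms are $\ell_1$ norms. Let $X\subseteq\mathbb R^V$ be the set of probability vectors whose support is a clique. It is a finite simplicial complex. We denote the point mass at $x$ by $\delta_x$.

**Motion toward a vertex.** Fix $x$, and take $C_i$ and $S_i$ from Lemma 2. Let $X_i$ be the set of points of $X$ supported in $C_0\cup\dots\cup C_i$. Then $X_0=\{\delta_x\}$ and $X_h=X$.

Let $y\in X_i\setminus X_{i-1}$. Its support is a clique that meets $C_i$, so the support lies in $C_i\cup S_i$. Let $u_i$ be the uniform distribution on $S_i$, and put
$$b=y(C_i),\qquad \tau=\frac{y|_{C_i}}{b},\qquad \sigma=\frac{y|_{S_i}+\varepsilon u_i}{1-b+\varepsilon}. \tag{1}$$
Here $\tau$ and $\sigma$ are probability vectors on $C_i$ and $S_i$, respectively.

Move the point along $y+t(\sigma-\tau)$ for $0\le t\le b$. It stays in $X$, because $S_i$ is a clique joined to all of $C_i$. The vectors $\sigma$ and $\tau$ given by (1) do not change while $t<b$. At time $b$ the point lies in $X_{i-1}$, and it continues by the same rule. It stops when it arrives at $\delta_x$. Let $\Phi_x(y,t)$ be its position at time $t$.

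We show by induction on $i$ that $\Phi_x$ is continuous on $X_i\times[0,\infty)$. The case $i=0$ is trivial. For $y\in X_i$, let $b(y)=y(C_i)$ and define
$$P(y,t)=\begin{cases}y+\min\{t,b(y)\}(\sigma-\tau),&b(y)>0,\\ y,&b(y)=0.\end{cases}$$
This map is continuous where $b(y)>0$ by (1). It is continuous where $b(y)=0$ because $\|P(y,t)-y\|\le2b(y)$.

On the closed set $\{t\le b(y)\}$, we have $\Phi_x(y,t)=P(y,t)$. On the closed set $\{t\ge b(y)\}$, we have
$$\Phi_x(y,t)=\Phi_x\bigl(P(y,b(y)),\,t-b(y)\bigr),$$
and $P(y,b(y))\in X_{i-1}$. Both expressions are continuous, which completes the induction.

Each stage of the motion lasts at most one unit of time, so $\Phi_x(\cdot,h)$ is constant. Thus $X$ is contractible.

**A closed curve.** Define
$$f_x(y)=\Phi_x\bigl(y,\ \varepsilon\mu(x)(1-y_x)\bigr),$$
and compose the maps $f_x$, $x\in V$, in any fixed order. By the Lefschetz fixed point theorem [11, Theorem 2C.3], every continuous map from a finite contractible simplicial complex to itself has a fixed point. Let $z$ be a fixed point of the composition.

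The successive motions, started at $z$, trace a closed polygonal curve $\gamma$. Let $z^x$ be the position at the start of the turn of $x$, and put $a_x=1-z^x_x$. This turn lasts $\varepsilon\mu(x)a_x$ units of time. The $x$-coordinate grows at rate at most one, so a turn of positive length ends before $\delta_x$ is reached. Hence $\gamma'=\sigma-\tau$ at all but finitely many times. The total duration is at most $\varepsilon$ and $\|\gamma'\|\le2$, so
$$\|\gamma(t)-z\|\le2\varepsilon\quad\text{for all }t. \tag{2}$$

**The inequality along the curve.** Fix a fractional orientation $q$. Note that $z$ and $\gamma$ do not depend on $q$. Define
$$B(y,y')=\sum_{(u,v)\text{ adjacent}}y_u\,y'_v\,\bigl(2q(u,v)-1\bigr),\qquad F_x(y)=\sum_{v\ne x}y_v\bigl(2\ell_q(v,x)-1\bigr).$$
The bilinear form $B$ is skew-symmetric. Moreover, $|B(y,y')|\le\|y\|\,\|y'\|$ and $|F_x(y)|\le\|y\|$. Our goal is to bound $\sum_x\mu(x)F_x(z)$.

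Consider a point $y=\gamma(t)$ in the turn of $x$, with $i,b,\sigma,\tau$ as in (1). If $v\in S_i\setminus\{x\}$, every pair in $S_i\times C_i$ is a witness for $(v,x)$. Averaging over these pairs gives
$$2\ell_q(v,x)-1\le B(\sigma,\tau).$$
If $c\in C_i$, every pair $(s,c)$ with $s\in S_i$ is a witness for $(c,x)$. Hence
$$\sum_{c\in C_i}\tau_c\bigl(2\ell_q(c,x)-1\bigr)\le B(\sigma,\tau).$$
Together, these two bounds give
$$F_x(y)\le(1-y_x)\,B(\sigma,\tau). \tag{3}$$

By (1), we have $y=(1-b)\sigma+b\tau+\varepsilon(\sigma-u_i)$. By skew-symmetry,
$$B\bigl(\sigma-\tau,\ (1-b)\sigma+b\tau\bigr)=B(\sigma,\tau).$$
Therefore
$$\bigl|B(\gamma'(t),\gamma(t))-B(\sigma,\tau)\bigr|\le4\varepsilon. \tag{4}$$
We also have $|(1-y_x)-a_x|\le\varepsilon$. Combining this with (2), (3) and (4) yields
$$F_x(z)\le a_x\,B(\gamma'(t),\gamma(t))+7\varepsilon.$$
Average over the turn of $x$ and multiply by $\varepsilon\mu(x)$ to obtain
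$$\varepsilon\mu(x)F_x(z)\le\int_{\text{turn of }x}B(\gamma',\gamma)\,dt+7\varepsilon^2\mu(x). \tag{5}$$
This also holds for a turn of length zero. In that case either $\mu(x)=0$, or $z^x=\delta_x$ and $F_x(z)\le2\varepsilon$ by (2).

Since $\gamma$ is closed, $\int\gamma'\,dt=0$. Consequently,
$$\int B(\gamma',\gamma)\,dt=\int B(\gamma',\gamma-z)\,dt\le4\varepsilon^2.$$
Summing (5) over $x$ gives $\sum_x\mu(x)F_x(z)\le11\varepsilon$ for every $q$.

Finally, let $\varepsilon\to0$. Since $X$ is compact, the fixed points have a limit point in $X$. At this point $\sum_x\mu(x)F_x\le0$ for every $q$, which is the claimed inequality. ∎

## E Proof of Theorem 1

Take $z$ from Lemma 4. Given $D$, let $q(u,v)=1$ if $u\to v$ and $q(u,v)=0$ if $v\to u$. By Lemmas 3 and 4,
$$\mathbb E_{v\sim z}\,\mu\bigl(V\setminus\mathit{De}_D(v)\bigr)\le\sum_{(v,x):\,v\ne x}z_v\mu(x)\ell_q(v,x)\le\frac{\mu(V)-\mathbb E_{v\sim z}\,\mu(v)}2 .$$
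Subtracting from $\mu(V)$ gives the result. ∎

## F Proof of Theorem 2

Take $z$ from Lemma 4. Let $y$ range over the nonnegative solutions of the equality constraints, and let $Y(s,c)$ be the total amount placed on $(s,c)$. The smallest admissible value of $\sum_et_e$ is
$$\min_y\sum_{\{s,c\}}\max\{Y(s,c),Y(c,s)\}=\min_y\max_q\sum_{(s,c)}Y(s,c)\,q(s,c).$$
The objective is bilinear and both domains are polytopes. By the minimax theorem, this value equals
$$\max_q\sum_{(v,x):\,v\ne x}z_v\mu(x)\ell_q(v,x).$$
Lemma 4 now shows that the system is feasible.

Conversely, take any solution and any $D\in\mathit{MEC}(G)$. If $v$ fails to reach $x$, then by Lemma 3 the whole amount $z_v\mu(x)$ is placed on directed edges of $D$. The expected unreached weight is therefore at most $\sum_{s\to c}Y(s,c)\le\sum_et_e$. The last constraint gives the bound of Theorem 1.

If $c$ is adjacent to $x$, then $\mathit{Em}_x(c)=\{x\}$. Otherwise, delete $c$ and its neighbors. Then $\mathit{Em}_x(c)$ consists of the deleted vertices adjacent to the component of $x$. So Step 1 takes polynomial time. Step 2 is a linear program with $O(p^4)$ variables. ∎

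## G Proof of Lemma 5

Normalize $\mu(V)=1$. A vertex is *simplicial* if its neighbors form a clique.

**The set $W$.** Start with $W=V$. While $|W|\ge2$ and some simplicial vertex of $G[W]$ can be removed without violating (i), remove it. A simplicial vertex is never interior to an induced path, so $W$ remains convex, and hence connected.

The neighbors of any component $Q$ of $G-W$ form a clique. Otherwise, a shortest path through $Q$ between two nonadjacent neighbors would contradict convexity.

Let $T$ be a maximal set of pairwise nonadjacent simplicial vertices of the final graph $G[W]$.

**Claim.** *Let $U$ be ancestral in $D$, and let $y_1,\dots,y_r$ be the minimal vertices of $W\setminus U$. Then there are distinct $t_1,\dots,t_r\in T$ such that those outside $U$ lie in distinct components of $G[W\setminus U]$.*

*Proof.* By Lemma 1(ii), the sets $W_i=W\cap\mathit{De}(y_i)$ partition $W\setminus U$. No edge joins two of them, since its head would lie in both. Each $W_i$ contains a sink $e_i$ of $D[W]$, and $e_i$ is simplicial in $G[W]$.

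By maximality of $T$, some $t_i\in T$ equals $e_i$ or is adjacent to it. Then $t_i\in W_i\cup U$. The vertices $t_i$ are distinct, because they are simplicial and the vertices $e_i$ are distinct and pairwise nonadjacent. ∎

If $|T|\le2$, the claim shows that $\Gamma=\emptyset$ suffices. Assume from now on that $|T|\ge3$.

No $t\in T$ could be removed from $W$. So $t$, together with the components of $G-W$ adjacent to it, has weight greater than $1/m$. These sets are disjoint for different $t\in T$, because the neighbors of each component form a clique. Hence $|T|\le m-1$.

**The set $\Gamma$.** Starting from $G[W]$, delete vertices outside $T$ one at a time, as long as this can be done while keeping the graph connected. Call the resulting induced subgraph $Z$. Its vertices outside $T$ are cut vertices. Those in $T$ are not, since they are simplicial.

The *blocks* of $Z$ are its bridges and its maximal 2-connected subgraphs. Form the incidence tree $\mathcal T$, whose nodes are the vertices and the blocks of $Z$, with each block joined to its vertices. The leaves of $\mathcal T$ are exactly the elements of $T$. So the sum of $\deg-2$ over its nodes of degree at least three is $|T|-2$.

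Put into $\Gamma$ every vertex that has degree at least three in $\mathcal T$. Also put in all but one vertex of every block with $d\ge3$ vertices. Since $d-1\le2(d-2)$,
$$|\Gamma|\le2(|T|-2)\le2m-6.$$

**Property (ii).** Let $U$ be ancestral and disjoint from $\Gamma$. By the claim, it suffices to show that
$$\#\{\text{components of }Z-U\}+|T\cap U|\le2. \tag{6}$$
This is clear if $U$ misses $Z$.

Otherwise, $U\cap V(Z)$ is connected, because $U$ is convex and $Z$ is a connected induced subgraph. This set contains at most one vertex of each block of size at least three, so its edges are bridges of $Z$. Its vertices and these bridges all have degree at most two in $\mathcal T$. They therefore form a path $P$ in $\mathcal T$.

The number of components of $\mathcal T-P$ plus the number of leaves of $\mathcal T$ in $P$ is two. The vertices of $Z$ in each component of $\mathcal T-P$ are connected in $Z-U$, since a block remains connected when one vertex is deleted. This proves (6). ∎

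## H Proof of Theorem 3

The statement is trivial for $k=1$. For $k\ge2$, let $m=\lfloor(k+7)/3\rfloor\ge3$, normalize $\mu(V)=1$, and take $W$ and $\Gamma$ from Lemma 5.

For each component $Q$ of $G-W$, fix a neighbor $g(Q)\in W$. Put $g(x)=g(Q)$ for $x\in Q$, and $g(x)=x$ for $x\in W$. Draw $x_1,\dots,x_{m-1}$ independently from $\mu$, and use the seeds
$$I=\Gamma\cup\{g(x_1),\dots,g(x_{m-1})\}.$$
Then $|I|\le3m-7\le k$.

Fix $D$, and let $U$ be the set of unreached vertices. It is ancestral and disjoint from $\Gamma$. We bound its weight in two parts.

**Vertices $x$ with $g(x)\in U$.** We use the standard exchange argument for random samples; see [7]. Draw a further independent point $x_0$ from $\mu$. Call an index $i\in\{0,\dots,m-1\}$ *bad* if $g(x_i)$ has no ancestor in $\Gamma\cup\{g(x_j):j\ne i\}$.

The vertices $g(x_i)$ with bad $i$ are distinct and pairwise incomparable. Their proper ancestors form an ancestral set $U_0$ disjoint from $\Gamma$, and each of these vertices is minimal in $W\setminus U_0$. By Lemma 5(ii), at most two indices are bad. By symmetry,
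$$\mathbb E\,\mu\{x:g(x)\in U\}=\Pr(0\text{ is bad})\le2/m.$$

**Vertices $x\in U$ with $g(x)\notin U$.** Such a vertex lies in a component $Q$ that meets $U$ and has $g(Q)\notin U$. We show that there are at most two such components.

The root $r$ of $D[Q]$ is an ancestor of all of $Q$, so $r\in U$. Take a shortest path from $r$ to $g(Q)$ in $G[Q\cup\{g(Q)\}]$. Its first edge points away from $r$, because $r$ has no parent in $Q$ and none outside $U$. By Lemma 1(i), the whole path is directed toward $g(Q)$.

Let $y$ be a minimal vertex of $W\setminus U$ with $y\preceq g(Q)$. By Lemma 1(ii), $y$ is comparable with every vertex of the path. Since $r\in U$ and $y\notin U$, we have $r\prec y$. So the path has an edge $u\to u'$ with $u\in Q$ and $u\prec y\preceq u'$. By Lemma 1(iii), $y$ is adjacent to $Q$.

Two components $Q,Q'$ that both meet $U$ cannot be adjacent to the same vertex $y\in W\setminus U$. Indeed, a shortest path from $Q\cap U$ to $Q'\cap U$ in $G[Q\cup\{y\}\cup Q']$ would be induced and would pass through $y$, contradicting the convexity of $U$. By Lemma 5(ii), there are at most two choices for $y$. Hence there are at most two such components, and their total weight is at most $2/m$.

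Adding the two parts gives $\mathbb E\,\mu(U)\le4/m\le12/(k+5)$. ∎

## I Proof of Theorem 4

We first construct a lottery within one clique.

**Claim.** *Let $\alpha_1,\dots,\alpha_n\in[0,1]$ have sum $j+1$, where $j\ge0$ is an integer. There is a random $j$-element set $J\subseteq[n]$ such that every ordering $v_1,\dots,v_n$ of $[n]$ satisfies*
$$\alpha_{v_1}+\sum_{i\ge2}\alpha_{v_i}\Pr\bigl(J\cap\{v_1,\dots,v_i\}=\emptyset\bigr)\le1. \tag{7}$$

*Proof.* If $j+1=n$, any $J$ works. Otherwise, by continuity and the compactness of the set of distributions of $J$, we may assume that all $\alpha_i$ lie in $(0,1)$.

For positive numbers $w_1,\dots,w_n$, let $e_d(A)$ be the elementary symmetric polynomial of degree $d$ in $\{w_i:i\in A\}$. Any inclusion probabilities in $(0,1)$ with sum $j+1$ are attained by a distribution on $(j+1)$-element sets in which the probability of a set is proportional to a product of weights [2]. That is, we can choose $w$ so that
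$$\alpha_i=\frac{w_i\,e_j([n]\setminus\{i\})}{e_{j+1}([n])}\quad\text{for all }i.$$

Choose $J$ with probability $\prod_{i\in J}w_i/e_j([n])$. The probability in (7) is then $e_j(\{v_{i+1},\dots,v_n\})/e_j([n])$. Since $e_j([n]\setminus\{v_i\})\le e_j([n])$, the left side of (7) is at most
$$\sum_{i\ge1}\frac{w_{v_i}\,e_j(\{v_{i+1},\dots,v_n\})}{e_{j+1}([n])}=1.\qquad∎$$

**The lottery.** Assume $p\ge2$ and normalize $\mu(V)=k+1$. Let $\mathcal T$ be the incidence tree of the vertices and blocks of $G$. Give the block nodes weight zero, and root $\mathcal T$ at a vertex of positive weight.

If a node $a$ has parent $b$, let $\alpha(a,b)\in[0,1)$ be the fractional part of the weight of the subtree of $a$, and let $\alpha(b,a)=1-\alpha(a,b)$. For every node $a$, the number
$$n_a=\mu(a)+\sum_{b\text{ adjacent to }a}\alpha(b,a)$$
is then a positive integer. Each edge of $\mathcal T$ contributes one to $\sum_an_a$, and $\mathcal T$ has one more node than it has edges. Hence $\sum_a(n_a-1)=k$.

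A vertex $v$ selects itself as a seed if $n_v\ge2$. A block $K$ selects $n_K-1$ of its vertices according to the claim, applied to the numbers $\alpha(v,K)$, $v\in K$. The blocks make their selections independently. In total there are at most $k$ seeds.

**The analysis.** Fix $D$, and re-root $\mathcal T$ at the root of $D$, keeping the numbers $\alpha$. By Lemma 1(i), every vertex below a vertex $v$ in $\mathcal T$ is a descendant of $v$ in $D$.

Let $L(a)$ be the expected weight in the subtree of $a$ that is not reached by the seeds selected by nodes of that subtree. We show, from the leaves upward, that $L(a)\le\alpha(a,b)$ if $a$ has parent $b$, and that $L(a)\le1$ at the root.

For a vertex $v$ with $n_v\ge2$, we have $L(v)=0$. If $n_v=1$, then
$$L(v)\le\mu(v)+\sum_{K\text{ child of }v}\alpha(K,v).$$
The right side equals $1-\alpha(b,v)=\alpha(v,b)$ if $v$ has parent $b$, and it equals $1$ if $v$ is the root.

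For a block $K$, let $v_1,\dots,v_n$ be its order in $D$. Then $v_1$ is its parent in $\mathcal T$. For $i\geq2$, the subtree of $v_i$ is reached if the selection $J$ of $K$ meets $\{v_1,\dots,v_i\}$. By independence and (7),
$$L(K)\le\sum_{i\ge2}\Pr\bigl(J\cap\{v_1,\dots,v_i\}=\emptyset\bigr)L(v_i)\le1-\alpha(v_1,K)=\alpha(K,v_1).$$

At the root, we conclude that the expected unreached weight is at most $1=\mu(V)/(k+1)$. ∎

## J Proof of Theorem 5

Let $D^*$ and $I^*$ attain $\mathit{OPT}_k$. For each $x\in\mathit{De}_{D^*}(I^*)$, take a directed path in $D^*$ from $I^*$ to $x$. Cut it at the edges that are directed in $G^*$, and let $u_0,\dots,u_j=x$ be the last vertices of the pieces.

Each piece lies in one chain component. For $i<j$, the vertex $u_i$ is a parent in $G^*$ of one vertex of the next component, and hence of all of them. So $u_0\to\dots\to u_j$ is a directed path in $G^*$. Put $r(x)=u_0$. This vertex is an ancestor of $x$ in every member of the class, and its chain component meets $I^*$.

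Define new weights $\mu'(v)=\mu(r^{-1}(v))$. They have total $\mathit{OPT}_k$ and are supported on at most $k$ chain components. In each of these components, choose one seed by Theorem 1, or $t$ seeds by Theorem 3, using the weights $\mu'$. Whenever $r(x)$ is reached, so is $x$. This proves both guarantees.

For sharpness, let $G^*$ consist of $k$ disjoint complete graphs on $n$ vertices each, with unit weights. Then $\mathit{OPT}_k=kn$. Under the uniform distribution on the class, each vertex has $(n+1)/2$ descendants on average. So any $k$ seeds have average spread at most $k(n+1)/2$, and the ratio tends to $1/2$ as $n\to\infty$. ∎

## K Proof of Theorem 6

The unreached set $U$ is ancestral, and hence convex. If it is nonempty, $G[U]$ is a UCCG and $D[U]\in\mathit{MEC}(G[U])$. By Theorem 2, each round at least halves the unreached weight in conditional expectation. This proves (i).

For (ii), note that $U$ becomes empty exactly when the root is selected. We show by induction on $n=|U|$ that the expected number of remaining rounds is at most $\log_2(n+1)$. This is clear for $n=0$. For $n\ge1$, the next size $n'<n$ satisfies $\mathbb E[n'+1]\le(n+1)/2$. By the induction hypothesis and Jensen's inequality, the expected number of remaining rounds is at most
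$$1+\mathbb E\log_2(n'+1)\le\log_2(n+1).$$

For the lower bounds, it suffices to consider deterministic strategies. On a complete graph, the order of the unreached vertices is uniform given the observations. If $n$ vertices are unreached, any next target therefore gives $\mathbb E[n'+1]\ge(n+1)/2$. Iterating proves the first bound.

On a path, a round reveals only whether the root is at the target, to its left, or to its right. So at most $2^t-1$ positions of the root lead to its selection within $t$ rounds. Write $p+1=2^{h+\theta}$, with $h$ an integer and $0\le\theta<1$. For $t\le h$, we have $(2^t-1)/p\le2^t/(p+1)$. The expected number of rounds is thus at least
$$\sum_{t=0}^{h}\Bigl(1-\frac{2^t}{p+1}\Bigr)\ge h+1-2^{1-\theta}\ge h+\theta-1,$$
where the last step uses $2^{1-\theta}\le2-\theta$. ∎
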